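# Periodic checkpointing under the worst fault law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Young/Daly analysis expresses the waste of periodic checkpointing through the mean time between faults $\mu$ alone. We ask how large the waste can be when the fault law is arbitrary with mean $\mu$, periods restart after each recovery, and the period is the best one for that law. We give an explicit formula, built from values of the Riemann zeta function, that is within $0.11\%$ of the answer for all platform parameters. As $\mu$ grows, the worst-case waste is asymptotically $\rho$ times the Young/Daly waste, where $1.1026<2\sqrt3/\pi<\rho<1.1038$. A list of candidate periods fixed in advance needs logarithmically many entries to approach this factor, and that many suffice. The same constant $\rho$ applies to the standard policy for a fault predictor with fixed precision and fixed recall below one.

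## 1 Introduction

Long computations survive faults by saving their state at regular intervals. Let $\mu$ be the mean time between faults (MTBF) and $C$ the duration of a checkpoint. Young [1] and Daly [2] recommend a period $T$ close to $\sqrt{2\mu C}$, which wastes a fraction of the time close to $\sqrt{2C/\mu}$.

Aupy, Robert, Vivien and Zaidouni [3] refine this analysis and extend it to fault predictors. Their derivation is meant for arbitrary fault laws. It rests on a *half-period rule*: whatever the law, a fault strikes on average $T/2$ after the last checkpoint. They test their formulas against BestPeriod, a benchmark that finds the best period for the law at hand by exhaustive search.

However, a new period starts after each recovery, so the position of a fault within its period is determined by the time since the previous fault. A fixed period is therefore easy to defeat, by placing most faults just before the first checkpoint ends. BestPeriod escapes such a law by shortening its period slightly. This suggests a question about the benchmark itself. *Can one fault law make every period worse than the Young/Daly estimate, and by how much?*

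It can, by about ten percent. We prove the following for independent, identically distributed times between faults.

- For all platform parameters, we determine the worst-case waste of BestPeriod within a factor $1.0011$. The upper bound is achieved in expectation by an explicit random period that does not depend on the law (Theorem 1).
- As the MTBF grows, the ratio to the Young/Daly waste converges to a constant $\rho$ with $2\sqrt3/\pi<\rho<1.1038$ (Theorem 2). We do not determine $\rho$ exactly. The natural candidate $2\sqrt3/\pi=1.10265\ldots$ fails because $\frac12+\frac13+\frac15>1$.
- A list of $o(\log(\mu/C))$ candidate periods, chosen before the law, is asymptotically no better in the worst case than a single period, whose best factor is $\sqrt2$. For each $\varepsilon>0$, a list of $O_\varepsilon(\log(\mu/C))$ periods achieves $\rho+\varepsilon$ (Theorem 3).
- For the prediction-aware policy of [3], with independently predicted faults, fixed precision and fixed recall $r<1$, the worst-case waste of the best period is $(\rho+o(1))\sqrt{2(1-r)C/\mu}$ (Theorem 4).

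The bad laws produce bursts of faults separated by long quiet phases. Proposition 1 shows that frequent short gaps are necessary.

Section 2 sets up the model, and Section 3 examines the half-period rule. Section 4 contains the main result. Sections 5 and 6 treat lists of periods and predictors. Earlier work is discussed in Section 7, and open questions in Section 8.

| Symbol | Meaning |
|---|---|
| $\mu$ | Platform MTBF |
| $C,\ D,\ R$ | Checkpoint time, downtime, recovery time |
| $M$ | $\mu-D-R$ |
| $T$ | Period, checkpoint included |
| $X$ | Gap between two consecutive faults |
| $Y$ | Usable part of a gap, $(X-D-R)^+$ |
| $\Lambda(T,Y)$ | Mean time lost per fault, beyond $D+R$ |
| $\Lambda^*$ | Worst-case value of $\Lambda$ for the best period |

*Table 1: Notation.*

## 2 Framework

### 2.1 Checkpointing strategy

Each fault is followed by a downtime $D\ge0$ and a recovery $R>0$. The application then executes periods of length $T\ge C>0$, each made of $T-C$ units of work followed by a checkpoint. A fault may strike at any time, including during a checkpoint, a downtime or a recovery. It destroys all unsaved work and restarts the sequence.

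### 2.2 Fault law

The gaps between faults are independent copies of a random variable $X>0$ with mean $\mu$. Put $Y=(X-D-R)^+$ and $M=\mu-D-R$, so that $\mathbb EY\ge M$. We assume $M>C$. Otherwise the constant gap $X=\mu$ prevents all progress, and the worst-case waste is $1$.

We write $\{u\}$ for the fractional part of $u$, and $y\bmod T=T\{y/T\}$.

### 2.3 Objective: worst-case waste

The waste is the long-run fraction of time not spent on work that is eventually saved. A gap saves $(T-C)\lfloor Y/T\rfloor$ units of work. By the law of large numbers,

$$
\text{Waste}=\frac{D+R+\Lambda(T,Y)}{\mu},\qquad
\Lambda(T,Y)=M-(T-C)\,\mathbb E\lfloor Y/T\rfloor. \tag{1}
$$

This expression is exact. We study

$$\Lambda^*=\sup_{X:\ \mathbb EX=\mu}\ \ \inf_{T\ge C}\ \Lambda(T,Y).$$

Every $Y\ge0$ with mean $M$ is admissible, through $X=Y+D+R$. Scaling $Y$ down can only increase $\Lambda(T,Y)$. Hence the supremum may be taken over all $Y\ge0$ with $\mathbb EY=M$.

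## 3 Revisiting the half-period rule

Since $T\lfloor Y/T\rfloor=Y-(Y\bmod T)$, we have

$$
\Lambda(T,Y)\le\frac{CM}{T}+\Big(1-\frac CT\Big)\mathbb E[Y\bmod T],
\quad\text{with equality if }\mathbb EY=M. \tag{2}
$$

Replacing $\mathbb E[Y\bmod T]$ by $T/2$ gives exactly the waste formula of [3, Section 3]. That formula is minimized at $T_{\rm RFO}=\sqrt{2CM}$, where it gives $\Lambda=\sqrt{2CM}-C/2$.

Now fix $T\le M$. Let $Y$ be slightly below $T$ with probability close to one, and otherwise large enough to make $\mathbb EY=M$. Then (2) yields

$$\sup_Y\Lambda(T,Y)=CM/T+T-C. \tag{3}$$

For large $M/C$, the period $T_{\rm RFO}$ can thus lose $3/2$ times the estimate. The safest fixed period is $\sqrt{CM}$, which can lose $\sqrt2$ times the estimate.

It will be convenient to rescale. With $H=\sqrt{M/C}$, $t=T/\sqrt{CM}$ and $U=Y/\sqrt{CM}$, Equation (2) becomes

$$
\frac{\Lambda(T,Y)}{\sqrt{CM}}\le\frac1t+\Big(1-\frac1{Ht}\Big)\mathbb E[U\bmod t],
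\quad\text{with equality if }\mathbb EU=H. \tag{4}
$$

The next proposition collects three elementary situations in which the Young/Daly estimate is safe.

**Proposition 1.**

*(i) If $X$ has a nonincreasing density, then $\mathbb E[Y\bmod T]\le T/2$ for every $T$.*

*(ii) If $K\ge1$ and $\mathbb P(Y\le K\sqrt{CM})\le q$, then*
$$\inf_T\Lambda(T,Y)\le\big(1+q/2+O(K^{-1/2})\big)\sqrt{2CM}.$$

*(iii) If the first period after each recovery may have its own length, then $\Lambda\le\sqrt{2CM}$ is achievable for every law.*

*Proof.* (i) The function $\mathbb P(Y\ge y)$ is convex for $y>0$. The trapezoidal rule gives $\mathbb EY\le T/2+T\sum_{k\ge1}\mathbb P(Y\ge kT)$, which is the claim.

(ii) Draw $t$ uniformly from $[a,a']$, with $a=\sqrt2$ and $a'=a+K^{-1/2}$. By Lemma 3 in the appendix, for $u>K$ we have
$$\mathbb E\{u/t\}\le\frac12+\frac{a^2+a'^2}{8u(a'-a)}=\frac12+O(K^{-1/2}).$$
For $u\le K$, use $\{u/t\}\le1$. The average of (4) over $t$ is then at most $1/a+a(1+q)/2+O(K^{-1/2})$.

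(iii) Let checkpoints end at times $\theta+kT$, $k\ge0$, after the recovery, with $\theta$ uniform on $(0,T]$. The number of these dates in $(0,y]$ has mean $y/T$. The last of them, taken to be $0$ if there is none, has mean at least $y-T/2$. If $\theta<C$ we omit the first checkpoint. In all cases, the saved work is at least the last date minus $C$ times the number of dates. So $\Lambda\le CM/T+T/2$ on average over $\theta$. Take $T=\sqrt{2CM}$. ∎

Part (i) covers Exponential gaps and Weibull gaps of shape at most one. By (ii), a law that defeats all periods by a constant factor must make a constant fraction of its usable gaps no longer than $O(\sqrt{CM})$.

## 4 The worst law for the best period

For $0<z<1$, define

$$
Z(z)=\sum_{j\ge1}\frac{z^j}{j\,\zeta(j+1)},\qquad
V=\max_{C<s<M}\ \frac{M-s}{1+Z(C/s)},\qquad
\Lambda_\zeta=M-V. \tag{5}
$$

The maximum exists, because the ratio is positive and tends to zero at both ends of the interval.

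**Theorem 1.** *Whenever $\mu>C+D+R$,*
$$\Lambda_\zeta<\Lambda^*\le1.0011\,\Lambda_\zeta .$$
*The upper bound is achieved in expectation, for every fault law, by a period drawn once from a distribution that depends only on $C$ and $M$.*

We first build a law that treats all sufficiently long periods alike (Section 4.1). We then make it slightly worse (Section 4.2) and prove the upper bound (Section 4.3).

Throughout, $s$ is a maximizer in (5) and $z=C/s$. The definition of $V$ and the vanishing of the derivative give

$$M-V=s+VZ(z),\qquad VzZ'(z)=s. \tag{6}$$

### 4.1 Simple law

Rare, very long gaps penalize short periods, since checkpoints taken in them are almost all useless. The following lemma adds such gaps to a given law.

**Lemma 1.** *Let $Y_1\ge0$ satisfy $(T-C)\,\mathbb E\lfloor Y_1/T\rfloor\le VC/T$ for all $T>C$. If $M'=\mathbb EY_1+V$ is finite and at least $M$, then $\Lambda^*\ge M-VM/M'$.*

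*Proof.* Let $Y_2$ be distributed as $Y_1$ with probability $1-\varepsilon$, and equal to $\mathbb EY_1+V/\varepsilon$ otherwise. Its mean is $M'$. For every $T\ge C$,
$$(T-C)\,\mathbb E\lfloor Y_2/T\rfloor\le\frac{VC}T+\Big(1-\frac CT\Big)(V+\varepsilon M')\le V+\varepsilon M'.$$
Let $Y$ be distributed as $Y_2$ with probability $M/M'$, and equal to $0$ otherwise. Then $\mathbb EY=M$, and $\Lambda(T,Y)\ge M-VM/M'-\varepsilon M$ for all $T$. Let $\varepsilon\to0$. ∎

We have $\mathbb E\lfloor Y_1/T\rfloor=\sum_{k\ge1}\mathbb P(Y_1\ge kT)$. Summing the power $y^{-j-1}$ over the multiples of $T$ gives $\zeta(j+1)T^{-j-1}$. This leads us to define, for $y>C$,

$$\widetilde S(y)=V\sum_{j\ge1}\frac{C^j}{\zeta(j+1)\,y^{j+1}}.$$

For every $T>C$,

$$(T-C)\sum_{k\ge1}\widetilde S(kT)=(T-C)\,V\sum_{j\ge1}\frac{C^j}{T^{j+1}}=\frac{VC}T. \tag{7}$$

The function $\widetilde S$ decreases to zero, and $\widetilde S(s)=VzZ'(z)/s=1$ by (6). Let $S=1$ on $[0,s]$ and $S=\widetilde S$ on $[s,\infty)$. Then $S$ is a survival function, and $S\le\widetilde S$ on $(C,\infty)$. Its mean is
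$$\int_0^\infty S=s+VZ(z)=M-V.$$
Lemma 1 applies with $M'=M$ and gives $\Lambda^*\ge\Lambda_\zeta$.

### 4.2 Refined law

Under $S$, the hypothesis of Lemma 1 holds with equality for all $T\ge s$. Such indifference often identifies the solution of a game. Here it does not.

**Proposition 2.** *There is an absolute constant $\eta_0>0$ such that, with $\eta=\eta_0(1-z)$,*
$$\Lambda^*\ge\Lambda_\zeta+\frac{V\eta s}{30M+\eta s}.$$

*Proof.* Fix a continuously differentiable $g\ge0$, supported in $[21/4,23/4]$, with integral $1$. Put
$$h(u)=g(u)-g(2u)-g(3u)-g(5u),\qquad S_1(y)=S(y)-\eta\,h(y/s).$$
The function $h$ is supported in $[21/20,23/4]$, and
$$\int h=1-\tfrac12-\tfrac13-\tfrac15=-\tfrac1{30}.$$
Choose $\eta_0$ so that $\eta_0\|h'\|_\infty\le1/216$ and $\eta_0\|h\|_\infty\le1/72$.

*The function $S_1$ is a survival function.* Write $\widetilde S(su)=\sum_{j\ge1}c_ju^{-j-1}$, where $c_j=Vz^j/(s\,\zeta(j+1))$. The $c_j$ sum to $1$ and satisfy $c_j\le2z^{j-1}c_1$, so $c_1\ge(1-z)/2$. On $(1,6)$, the derivative of $u\mapsto S(su)$ is therefore at most $-(1-z)/216$. Hence $S_1$ is nonincreasing. It agrees with $S$ outside $(s,6s)$, and its mean is $M-V+\eta s/30$.

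*It satisfies the hypothesis of Lemma 1.* Let $T>C$ and $u=T/s$. By (7), it suffices to show that $\sum_kS_1(kT)\le\sum_k\widetilde S(kT)$. We have
$$\sum_{k\ge1}h(ku)=\sum_{n\ge1}g(nu)\big(1-\mathbf 1_{2\mid n}-\mathbf 1_{3\mid n}-\mathbf 1_{5\mid n}\big).$$
Suppose $u\ge23/24$. Then $g(nu)=0$ for $n\ge6$, and the bracket vanishes for $2\le n\le5$. The sum equals $g(u)\ge0$, so $\sum_kS_1(kT)\le\sum_kS(kT)$.

Suppose $u<23/24$. The perturbation adds at most $6\eta\|h\|_\infty/u\le1/(12u)$ to $\sum_kS(kT)$. This is absorbed by
$$\widetilde S(T)-S(T)\ge u^{-2}-1\ge\frac1u\Big(\frac{24}{23}-\frac{23}{24}\Big)>\frac1{12u}.$$

Lemma 1 with $M'=M+\eta s/30$ completes the proof. ∎

### 4.3 Random period

For the upper bound, we seek a random period whose expected saved work is bounded below by an affine function of the gap. The guarantee then depends only on the mean gap.

Ideally, we would use a weight $f\ge0$ with $\int f(t)\lfloor x/t\rfloor\,dt=(x-1)^+$. Möbius inversion gives $f(t)=\sum_{k\le t}\operatorname{m\ddot ob}(k)/k$. On successive unit intervals starting at $1$, this takes the values $1,\frac12,\frac16,\frac16,-\frac1{30},\dots$, so it is not a valid weight. We keep its first three distinct values. Let $b=e^6/72=5.6031\ldots$ and

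$$f=1\text{ on }[1,2),\qquad f=\tfrac12\text{ on }[2,3),\qquad f=\tfrac16\text{ on }[3,b),\qquad f=0\text{ elsewhere}.$$

The value of $b$ is chosen so that $\int f(t)\,dt/t=1$.

**Lemma 2.** *For every $x\ge0$, we have $\int f(t)\lfloor x/t\rfloor\,dt\ge x-1$.*

The proof is in the appendix. We also need the moments $m_j=\int f(t)\,t^{-j-1}dt$, for $j\ge1$. Integration gives
$$j\,m_j=1-2^{-j-1}-3^{-j-1}-b^{-j}/6 .$$
With $\lambda=1.0011$, we claim that

$$j\,m_j\,\zeta(j+1)\le\lambda^2\qquad\text{for all }j\ge1. \tag{8}$$

Indeed, $\lambda^2>1.0022$. For $j=1$ we have $m_1=0.60914\ldots$, and the product is below $1.0021$. For $j=2$ we have $2m_2=0.83265\ldots$, and the product is below $1.001$. For $j\ge3$, the product is at most
$$(1-2^{-j-1})(1-3^{-j-1})\,\zeta(j+1)=\sum_{\gcd(n,6)=1}n^{-j-1}\le\tfrac{25}{27}\zeta(4)<1.0022 .$$

*Proof of Theorem 1.* The lower bound is Proposition 2. For the upper bound, let $s'=\lambda s$ and $z'=C/s'$. If $s'>M$, then (6) gives $\lambda\Lambda_\zeta\ge s'>M$, and any period will do.

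Assume $s'\le M$. Expanding $1/(t-z')$ and using (8), we get
$$A:=\int\frac{f(t)}{t-z'}\,dt=1+\sum_{j\ge1}m_jz'^j\le1+\lambda^2Z(z/\lambda)\le1+\lambda Z(z).$$
Draw $t$ with density $f(t)/(A(t-z'))$, and use the period $T=s't$. Then $T-C=s'(t-z')$. By Lemma 2, for every $y\ge0$,
$$\mathbb E\big[(T-C)\lfloor y/T\rfloor\big]=\frac{s'}A\int f(t)\Big\lfloor\frac{y}{s't}\Big\rfloor dt\ \ge\ \frac{y-s'}A .$$
Since $\mathbb EY\ge M$, the average of $\Lambda(T,Y)$ over $T$ is at most
$$M-\frac{M-\lambda s}{1+\lambda Z(z)}
=\lambda\,\frac{s+MZ(z)}{1+\lambda Z(z)}
\le\lambda\,\frac{s+MZ(z)}{1+Z(z)}=\lambda\Lambda_\zeta. \qquad∎$$

Table 2 evaluates the formulas on three platforms from [3].

| Processors | $\mu$ (s) | Estimate of [3] | Worst case, best period | Worst case, $T_{\rm RFO}$ |
|---|---|---|---|---|
| $2^{13}$ | 481,201 | 5.1% | 5.6% | 7.5% |
| $2^{16}$ | 60,150 | 14.6% | 16.1% | 21.2% |
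| $2^{19}$ | 7,519 | 42.9% | 46.6% | 58.0% |

*Table 2: Waste for $C=R=600$ s and $D=60$ s. The last two columns come from Theorem 1 and Equation (3).*

### 4.4 First-order constant

Define

$$J(t,U)=\frac1t+\mathbb E[U\bmod t],\qquad
\rho=\frac1{\sqrt2}\ \sup_U\ \inf_{t>0}J(t,U), \tag{9}$$

where $U$ ranges over nonnegative random variables with finite mean. The half-period rule would give $\rho=1$.

**Theorem 2.** *We always have $\Lambda^*\le\rho\sqrt{2CM}$, and $\Lambda^*/\sqrt{2CM}\to\rho$ as $M/C\to\infty$. Moreover,*
$$\frac{2\sqrt3}{\pi}<\rho\le\sqrt{\frac{23}{18}-\frac{24}{e^6}}<1.1038 .$$
*In particular, for fixed $C,D,R$ and $\mu\to\infty$, the worst-case waste of the best period is $(\rho+o(1))\sqrt{2C/\mu}$.*

*Proof.* *Upper bound on $\rho$.* Let $\tau$ have density $f(\tau)/\tau$. Lemma 2 says that $\mathbb E[x\bmod\tau]\le1$ for all $x$, and $\mathbb E[1/\tau]=m_1$. With $t=\sqrt{m_1}\,\tau$, the average of $J(t,U)$ is at most $2\sqrt{m_1}$. Hence $\rho\le\sqrt{2m_1}$, which is the stated bound. In particular, $\sqrt2\rho<1.6$.

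*The limit.* Equation (4) gives $\Lambda^*\le\rho\sqrt{2CM}$. The values $t<1/H$, which correspond to $T<C$, cause no difficulty: for them $J(t,U)>H$, whereas $\Lambda\le M=H\sqrt{CM}$ always.

Conversely, fix $U$ and $\varepsilon\in(0,1)$. For large $H$, let $U'$ be distributed as $U$ with probability $1-\varepsilon$, and otherwise equal to the constant that makes $\mathbb EU'=H$. Apply the equality case of (4) to $U'$. For $t\le1/2$ its right-hand side is at least $2>\sqrt2\rho$. For $t>1/2$ it is at least $(1-2/H)(1-\varepsilon)J(t,U)$. Let $H\to\infty$, then $\varepsilon\to0$, and take the supremum over $U$.

*Lower bound on $\rho$.* Evaluating the ratio in (5) at $\sqrt{CM}$ shows that $M-V=O(\sqrt{CM})$. By (6), it follows that $V\sim M$ and $z\to0$. Then (6) gives
$$s^2=VCZ'(z)\sim6CM/\pi^2,\qquad\Lambda_\zeta=s+\frac{sZ(z)}{zZ'(z)}\sim2s .$$
Proposition 2 now yields $\rho\ge(1+\eta_0/60)\,2\sqrt3/\pi$. ∎

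For large $M/C$, the law $S$ is close to the Pareto law $\min(1,s^2/y^2)$, with $s\approx0.55\,T_{\rm RFO}$. The random period ranges from about $0.55\,T_{\rm RFO}$ to about $3.1\,T_{\rm RFO}$.

## 5 Searching for the best period

An implementation of BestPeriod tries finitely many periods. Suppose that the list $\mathcal L\subset[C,\infty)$ of candidates is chosen from $C$ and $M$ alone, and that each candidate is then evaluated exactly on the true law. The resulting guarantee is
$$\Lambda^*(\mathcal L)=\sup_Y\ \min_{T\in\mathcal L}\Lambda(T,Y).$$
As before, we may restrict to $\mathbb EY=M$. By (3), one candidate achieves the factor $\sqrt2$. Asymptotically, no bounded number of candidates does better.

**Theorem 3.** *Let $M/C\to\infty$.*

*(i) If $|\mathcal L|=o(\log(M/C))$, then $\Lambda^*(\mathcal L)\ge(\sqrt2-o(1))\sqrt{2CM}$.*

*(ii) For each fixed $\varepsilon>0$, there are lists of size $O_\varepsilon(\log(M/C))$ with $\Lambda^*(\mathcal L)\le(\rho+\varepsilon)\sqrt{2CM}$.*

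*Proof.* We use the units of (4).

(i) Let $n=|\mathcal L|$. Fix $\delta\in(0,1/8)$, and put $L=3/\delta$ and $Q=\lceil L/\delta\rceil$. Dirichlet's approximation theorem [4] states that, for any $n$ reals $\alpha_i$, some integer $1\le k\le Q^n$ brings every $k\alpha_i$ within $1/Q$ of an integer.

Apply it to the numbers $1/t$, for the candidates $t\in[1/2,L]$. Then $k$ is within $\delta$ of a multiple of each such $t$. Therefore $u=k-2\delta$ satisfies $u\bmod t\ge t-3\delta$ for all of them.

Let $U=u$ with probability $1-2\delta$, and $U=L$ with probability $\delta$. With the remaining probability, give $U$ the value that makes $\mathbb EU=H$. This is possible for large $H$, because $Q^n=H^{o(1)}$. The right-hand side of (4) is then at least:

- $2$, for candidates $t<1/2$;
- $(1-2/H)(1-2\delta)(2-3\delta)$, for candidates $t\in[1/2,L]$, since $t+1/t\ge2$;
- $3(1-2/H)$, for candidates $t>L$, since $L\bmod t=L$.

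Let $H\to\infty$ and then $\delta\to0$.

(ii) Let $\delta\le1/3$ be the inverse of an integer, and let $G=\delta\mathbb Z\cap[0,H/\delta^2]$. Consider the game with payoff $J(t,u)=1/t+(u\bmod t)$, for $u\in G$ and $t>0$. Since $G$ is finite, the minimax theorem and (9) provide a finitely supported random $t$ such that
$$\mathbb E\,J(t,u)\le\sqrt2\rho+\delta\le2\qquad\text{for all }u\in G.$$

The term $1/t$ shows that $\mathbb P(t<\delta)\le2\delta$. The choice $u=1/\delta\in G$ shows that $\mathbb P(t>1/\delta)\le2\delta$. Replace $t$ by $1$ on both events. Since $J(1,u)\le2$, each expectation grows by at most $8\delta$. All payoffs now lie in $[0,2/\delta]$, for every real $u\ge0$.

Draw $n$ independent copies of $t$. By Hoeffding's inequality, for a given $u$ their average payoff exceeds its expectation by more than $\delta$ with probability at most $e^{-n\delta^4/2}$. For $n>2\delta^{-4}\ln|G|$, some list therefore has average payoff at most $\sqrt2\rho+10\delta$ at every point of $G$. Its entries are at least $\delta$, so they are valid periods for large $H$.

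Finally, let $\mathbb EU=H$. If $U\le H/\delta^2$, round it down to $u\in G$. Then $U\bmod t\le(u\bmod t)+\delta$. The event $U>H/\delta^2$ has probability at most $\delta^2$, so it contributes at most $2\delta$. Some candidate thus has $J(t,U)\le\sqrt2\rho+13\delta$. Take $\delta\le\varepsilon/13$. ∎

## 6 Adding a fault predictor

Consider a predictor with recall $r<1$ and precision $p>0$. Each fault is predicted independently with probability $r$. False predictions form a stationary point process of rate $r(1-p)/(p\mu)$, independent of the faults and of which faults are predicted. Predictions give exact dates, early enough for a proactive checkpoint of length $C_p$. The waste is one minus the expected work saved per gap divided by $\mu$.

The policy OptimalPrediction of [3] ignores a predicted date that falls in the first $C_p/p$ time units of a period. For a later date, it suspends the period, takes a proactive checkpoint ending at that date, and resumes. We settle two boundary cases. A date less than $C_p$ after the previous checkpoint is ignored, and an interrupted regular checkpoint is redone.

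For large $\mu$, the waste estimated in [3] is asymptotic to $\sqrt{2(1-r)C/\mu}$.

**Theorem 4.** *Fix $C,C_p,D,R,p$ and $r<1$, and let $\mu\to\infty$. The supremum, over fault laws of mean $\mu$, of the waste of OptimalPrediction with its best period is*
$$(\rho+o(1))\sqrt{2(1-r)C/\mu}.$$

*Proof.* Put $B=C+C_p/p$ and $\sigma=\sqrt{C\mu/(1-r)}$, so that $C\mu/\sigma=(1-r)\sigma$. We must show that the worst-case loss per gap is $(\sqrt2\rho+o(1))(1-r)\sigma$. Let $n$ be the number of false predictions dated in a gap.

*Upper bound.* Proactive actions delay the periods of the gap by at most $(n+1)B$. Let $Y'=(Y-(n+1)B)^+$. This variable does not depend on $T$, and it is independent of whether the fault ending the gap is predicted. Since $\mathbb En=r(1-p)/p$, we have $\mu-O(1)\le\mathbb EY'\le\mu$, uniformly in the law.

If the final fault is unpredicted, the saved work is at least $(T-C)\lfloor Y'/T\rfloor$. If it is predicted, it destroys at most $B$ units of work, so the saved work is at least $(1-C/T)Y'-B$. The mean loss per gap is therefore at most
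$$\frac{C\mu}T+(1-r)\,\mathbb E[Y'\bmod T]+O(1)=(1-r)\,\sigma\,J(T/\sigma,\,Y'/\sigma)+O(1).$$
Minimize over $T$ and apply (9). Values $T<C$ can be disregarded, since they make the first term exceed $\mu$.

*Lower bound.* Fix $U$ and $\varepsilon\in(0,1)$. Let $Y$ be distributed as $\sigma U$ with probability $1-\varepsilon$, and otherwise equal to the constant that makes $\mathbb EY=M$. Set $X=Y+D+R$.

Let $E$ be the event that $n=0$ and the final fault is unpredicted. On $E$, only regular checkpoints complete, so the saved work is at most $(T-C)\lfloor Y/T\rfloor$. In every gap it is at most $(1-C/T)Y+C$. The mean loss is thus at least
$$\frac{CM}T+\Big(1-\frac CT\Big)\mathbb E\big[\mathbf 1_E\,(Y\bmod T)\big]-C. \tag{10}$$

Markov's inequality gives $\mathbb P(n\ge1\mid X)\le\min(1,X/(p\mu))$. Hence
$$\mathbb E\big[\mathbf 1_E(Y\bmod T)\big]\ge(1-\varepsilon)(1-r)\Big(\mathbb E[\sigma U\bmod T]-\sigma\,\mathbb E\Big[U\min\Big(1,\frac{\sigma U+D+R}{p\mu}\Big)\Big]\Big).$$
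The last expectation does not involve $T$, and it tends to zero by dominated convergence.

For $T\le\sigma/2$, expression (10) is at least $(2-o(1))(1-r)\sigma$. For $T>\sigma/2$, it is at least
$$(1-\varepsilon-o(1))(1-r)\,\sigma\,J(T/\sigma,U)-o(\sigma),$$
uniformly in $T$. Let $\mu\to\infty$, then $\varepsilon\to0$, and take the supremum over $U$. ∎

## 7 Related work

The closest work is [3], from which we take the model, the BestPeriod benchmark and the prediction policy. The half-period rule for arbitrary laws also appears in [5]. The authors of [3] caution that their approximation needs multiple faults within a period to be rare, and they control this event with a Poisson estimate. Our results measure what happens without such an assumption.

For a known law, non-periodic schedules have been computed by variational methods [6] and by dynamic programming [7]. Periodic checkpointing is optimal for Exponential faults [7]. The survey [8] reviews the range of validity of the Young/Daly formula, and bursts of faults are studied in [9].

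For an unknown law, minimax schedules have been studied for inspection [10, 11] and for checkpointing [12]. In particular, Diamond [11] obtains optimal inspection policies by randomizing over a one-parameter family of schedules. These works let the intervals vary, which removes the arithmetic constraint studied here. The standard random-phase argument of Proposition 1(iii) shows that a single free interval already does so. We know of no earlier bounds on the worst case of the best equally spaced schedule at a given MTBF, beyond those that follow from (3) and from particular laws.

Two of our techniques come from other fields. Replacing the Möbius function by a short truncation with a balancing term, and then verifying a one-sided inequality, is Chebyshev's method for counting primes [13, 14]. Lemma 2 is an inequality of this kind. Sampling a mixed strategy to obtain one of logarithmic support, as in Theorem 3(ii), is due to Althöfer [15] and to Lipton and Young [16].

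## 8 Conclusion

Tuning the period to the fault law does not always recover the Young/Daly waste. For a large MTBF, the worst-case excess lies between $10.26\%$ and $10.38\%$, with or without a fault predictor. Without a predictor, the worst case is now known within $0.11\%$ for all parameters, and an explicit random period meets the upper bound in expectation. The excess requires frequent short gaps, and it disappears if the first checkpoint after each recovery may be moved.

The exact value of $\rho$ remains open. Proposition 2 uses only the first interval on which $\sum_{k\le t}\operatorname{m\ddot ob}(k)/k$ is negative, and we expect later such intervals to contribute as well. It would also be useful to know the worst case when the variance of the gaps is prescribed along with their mean.

## References

[1] J. W. Young, A first order approximation to the optimum checkpoint interval, *Comm. ACM* 17 (1974) 530–531.

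[2] J. T. Daly, A higher order estimate of the optimum checkpoint interval for restart dumps, *Future Gener. Comput. Syst.* 22 (2006) 303–312.

[3] G. Aupy, Y. Robert, F. Vivien, D. Zaidouni, Checkpointing algorithms and fault prediction, *J. Parallel Distrib. Comput.* 74 (2014); arXiv:1302.3752.

[4] G. H. Hardy, E. M. Wright, *An Introduction to the Theory of Numbers*, Oxford University Press, Chapter XI.

[5] F. Cappello, H. Casanova, Y. Robert, Checkpointing vs. migration for post-petascale machines, arXiv:0911.5593.

[6] Y. Ling, J. Mi, X. Lin, A variational calculus approach to optimal checkpoint placement, *IEEE Trans. Computers* 50 (2001).

[7] M. Bougeret, H. Casanova, M. Rabie, Y. Robert, F. Vivien, Checkpointing strategies for parallel jobs, *Proc. SC*, 2011.

[8] L. Bautista-Gomez, A. Benoit, S. Di, T. Herault, Y. Robert, H. Sun, A survey on checkpointing strategies: Should we always checkpoint à la Young/Daly?, *Future Gener. Comput. Syst.* 161 (2024).

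[9] G. Aupy, Y. Robert, F. Vivien, Assuming failure independence: are we right to be wrong?, *Proc. IEEE Cluster*, 2017.

[10] J. B. Keller, Optimum checking schedules for systems subject to random failure, *Management Sci.* 21 (1974).

[11] H. Diamond, Minimax policies for unobservable inspections, *Math. Oper. Res.* 7 (1982).

[12] T. Ozaki, T. Dohi, H. Okamura, N. Kaio, Min-max checkpoint placement under incomplete failure information, *Proc. DSN*, 2004.

[13] P. L. Chebyshev, Mémoire sur les nombres premiers, *J. Math. Pures Appl.* 17 (1852).

[14] H. G. Diamond, P. Erdős, On sharp elementary prime number estimates, *Enseign. Math.* 26 (1980).

[15] I. Althöfer, On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl.* 199 (1994).

[16] R. J. Lipton, N. E. Young, Simple strategies for large zero-sum games with applications to complexity theory, *Proc. STOC*, 1994.

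## Appendix

We first record a standard estimate of Euler–Maclaurin type, and then prove Lemma 2. For $u>0$, put
$$\psi(u)=u\int_u^\infty\frac{\{v\}-\frac12}{v^2}\,dv,\qquad P(u)=\tfrac12\{u\}(1-\{u\}).$$

**Lemma 3.** *For all $a,x,u>0$,*
$$\int_0^a\{x/t\}\,dt=\frac a2+a\,\psi(x/a),\qquad
|\psi(u)|\le\frac1{8u},\qquad
\Big|\psi(u)-\frac{P(u)-\frac1{12}}u\Big|\le\frac1{30u^2}.$$

*Proof.* The identity follows from the substitution $v=x/t$. Since $P'(v)=\frac12-\{v\}$ away from the integers, integration by parts gives
$$\psi(u)=\frac{P(u)}u-2u\int_u^\infty\frac{P(v)}{v^3}\,dv .$$
This is a difference of two terms in $[0,1/(8u)]$, which proves the first bound.

The function $P-\frac1{12}$ has the periodic primitive $-\frac16w(w-\frac12)(w-1)$, where $w=\{v\}$. Its oscillation is $\sqrt3/108$. By the second mean value theorem,
$$\Big|\,2u\int_u^\infty\frac{P(v)-\frac1{12}}{v^3}\,dv\Big|\le\frac{\sqrt3}{54u^2}<\frac1{30u^2}.$$
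Since $2u\int_u^\infty v^{-3}dv=1/u$, the second bound follows. ∎

*Proof of Lemma 2.* Let $F(t)=\int_0^tf$. Thus $F$ equals $0$, $t-1$, $t/2$, $1+t/6$ and $1+b/6$ on $[0,1]$, $[1,2]$, $[2,3]$, $[3,b]$ and $[b,\infty)$ respectively. Put
$$\Phi(x)=\int f(t)\lfloor x/t\rfloor\,dt=\sum_{k\ge1}F(x/k).$$
The function $F$ vanishes on $[0,1]$ and is concave on $[1,\infty)$. Hence $\Phi$ is concave between consecutive integers. It suffices to prove $\Phi(n)\ge n-1$ for integers $n\ge1$.

*Case $n\le16$.* For $n\le5$, direct summation gives $\Phi(n)=n-1$. For the other values, replace $b$ by the smaller number $28/5$, which can only decrease $F$. For $n=7$ the sum becomes exactly
$$\tfrac{29}{15}+\tfrac{19}{12}+\tfrac76+\tfrac34+\tfrac25+\tfrac16=6 .$$
The remaining sums are also rational, and give the following lower bounds.

| $n$ | 6 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|
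| $\Phi(n)-n+1\ge$ | .133 | .009 | .019 | .028 | .038 | .071 | .005 | .016 | .027 | .037 |

*Case $n\ge17$.* Because $\int f(t)\,dt/t=1$, we have $n-\Phi(n)=\int f(t)\{n/t\}\,dt$. Also,
$$f=-\mathbf 1_{[0,1)}+\tfrac12\mathbf 1_{[0,2)}+\tfrac13\mathbf 1_{[0,3)}+\tfrac16\mathbf 1_{[0,b)} .$$
Lemma 3 therefore gives
$$n-\Phi(n)=\frac12+\frac b{12}-\psi(n)+\psi(n/2)+\psi(n/3)+\frac b6\,\psi(n/b).$$
Since $n$ is an integer, $P(n)=0$ and $P(n/3)\le\frac19$. In the other two terms we use $P\le\frac18$. By Lemma 3, the four terms involving $\psi$ sum to at most
$$\frac1n\Big(\frac14+\frac{b^2}{144}\Big)+\frac{14+b^3/6}{30n^2}
\le\frac{0.469}{17}+\frac{1.45}{289}<0.033<\frac12-\frac b{12}.$$
Hence $n-\Phi(n)<1$. ∎
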